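# On the Optimal Trade-off between Entanglement, Ancilla Qubits, and Samples in Pauli Channel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangling a probe with a quantum memory can exponentially reduce the number of experiments needed to characterize a noisy process. Kim and Oh showed that probes carrying only $n\alpha$ ebits learn all eigenvalues of an $n$-qubit Pauli channel from $O(n\alpha^{-2}\varepsilon^{-2}\log\delta^{-1})$ samples. We show that the optimal number is $\Theta(\alpha^{-1}\varepsilon^{-2}(n+\log\delta^{-1}))$ for every $\alpha\ge 2^{-n/2}$. The total entanglement required therefore does not depend on how thinly it is spread over the probes. We also prove that concatenated queries and unlimited quantum memory cannot improve the dependence on $\alpha$. Finally, we determine the cost of estimating any requested eigenvalue of weight at most $w$ when entanglement and ancilla qubits are both limited. These bounds match within a factor $O(\sqrt w)$ for all parameters, and within a constant factor when $w\le n/5$ or $w\ge 3n/4$.

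## I. Introduction

Some properties of a physical system can be learned from exponentially fewer experiments when a quantum memory is available [1]. Pauli channels are a standard setting for this effect, since they describe the noise in quantum processors [2]. Bell pairs reveal all eigenvalues of an $n$-qubit Pauli channel to accuracy $\varepsilon$ after $O(n\varepsilon^{-2})$ uses [3], whereas entanglement-free protocols need $\Omega(2^n\varepsilon^{-2})$ uses [4]. Concatenating queries lets a small memory save measurements, but the number of queries stays exponential [5].

Kim and Oh [6] separated two resources supplied by the memory: entanglement and ancilla qubits. Their main theorem shows that a fraction $\alpha$ of the maximal entanglement suffices, at the price of a factor $\alpha^{-2}$ in samples. They gave no matching lower bound, and they asked whether concatenation reduces the entanglement needed. They also studied eigenvalues of weight at most $w$ with $k$ ancilla qubits, leaving an exponential gap between their bounds for $k>0$.

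Later work has approached these questions from several directions. Kwon, Lie, and Jiang [7] studied the separation through Fisher information. Kang, Jeon, and Oh [8] proved that probes of conditional min-entropy at least $-m$ require $\Omega(2^{n-m}\varepsilon^{-2})$ samples, and they obtained the square root of this bound for certain coherent protocols. Tao and Shen [9] proved a noisy Hausdorff–Young inequality and applied it to low-weight observables of quantum *states* when $n\ge100w^2$. Their inequality implies a rank bound conjectured in Ref. [6], and it is an ingredient of our last theorem.

Here we find the optimal relation between entanglement and samples. We first replace $\alpha^{-2}$ by $\alpha^{-1}$ and prove a lower bound that matches in every parameter. We then show that the factor $\alpha^{-1}$ is necessary for arbitrary coherent protocols. Finally, we treat entanglement, ancilla qubits, and weight together, which closes the exponential gap of Ref. [6].

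## II. Results

### A. Learning setup

Pauli strings $P_a$ are labeled by $a\in\mathbb Z_2^{2n}$ and satisfy $P_aP_b=(-1)^{\langle a,b\rangle}P_bP_a$. The weight $|a|$ counts the non-identity factors. A Pauli channel and its eigenvalues are

$$\Lambda(\rho)=\sum_a p(a)P_a\rho P_a,\qquad \lambda(b)=\sum_a p(a)(-1)^{\langle a,b\rangle}.\tag{1}$$

As in Ref. [6], we measure entanglement in bits, using the entanglement entropy for pure states and the entanglement of formation for mixed states.

*Definition 1:* A *$(k,S)$-protocol* with $N$ samples has $N$ rounds. Each round prepares a probe on the system and $k$ ancilla qubits with entanglement at most $S$, applies $\Lambda$ once to the system, and measures everything with a finite POVM. The probe and POVM may depend on earlier outcomes and on a random seed.

The protocol solves the $(\varepsilon,\delta,w)$ task *pointwise* if, for every $\Lambda$ and every $b$ with $|b|\le w$, its estimate satisfies $|\hat\lambda(b)-\lambda(b)|\le\varepsilon$ with probability at least $1-\delta$. It solves the task *simultaneously* if all these inequalities hold together with probability at least $1-\delta$.

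The upper bounds of Ref. [6] are simultaneous, and its lower bound is pointwise. Throughout, $0<\varepsilon\le1/6$, $0<\delta\le1/3$, $0\le S\le k\le n$, and $1\le w\le n$. All implied constants are absolute.

### B. Learning with limited entanglement

We begin in the setting of Theorem 1 of Ref. [6].

*Theorem 1:* Let $k=n$ and $S=n\alpha$, where $2^{-n/2}\le\alpha\le1$. The least number of samples with which a $(k,S)$-protocol solves the $(\varepsilon,\delta,n)$ task simultaneously is

$$N=\Theta\!\left(\alpha^{-1}\times\varepsilon^{-2}\,(n+\log\delta^{-1})\right).\tag{2}$$

It is attained by a nonadaptive protocol with pure probes.

For $\alpha=n^{-c}$ and constant $\varepsilon,\delta$, the scheme of Ref. [6] uses $O(n^{1+2c})$ samples and $O(n^{2+c})$ ebits in total. The optimal values are $\Theta(n^{1+c})$ samples and $\Theta(n^2)$ ebits.

The saving requires a different measurement. For $\alpha\ge2^{-n/4}$, any protocol that combines pure probes with the Bell measurement needs $\Omega(\alpha^{-2}\varepsilon^{-2}\log\delta^{-1})$ samples, as shown in Sec. S2 C of the Supplemental Material (SM).

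*Proof Sketch.* (The full proof is in SM Sec. S2.) The upper bound is time sharing within one pure state. One ancilla qubit flags a branch of probability $\Theta(\alpha)$ that contains Bell pairs, and we measure the flag.

For the lower bound, we hide one nonzero eigenvalue at a random position. An adaptive learner that has located it no longer needs entanglement, so we follow each candidate only until its likelihood ratio exceeds $2^{n/4}$. Before that time, the largest $2^{n/4}$ Schmidt components give exponentially little information. The remaining components have total weight $O(\alpha)$. Each round thus supplies $O(\alpha\varepsilon^2)$ of the required $\Omega(n)$ bits.

We next remove the restrictions of Definition 1. A *coherent protocol* has a memory $R$ of any finite dimension, which also holds its classical records. It applies arbitrary channels to $R$ and the system between queries, and it measures at the end. This includes concatenated queries and joint measurements of all outputs.

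*Theorem 2:* Suppose a coherent protocol with $N$ queries solves the $(\varepsilon,\delta,n)$ task pointwise. Let $E_t$ be the entanglement between $R$ and the system just before query $t$, when $\Lambda$ is completely depolarizing. Then

$$\frac N{2^n}+\frac1n\sum_{t=1}^N E_t\ \ge\ \frac{\ln\delta^{-1}}{1296\,\varepsilon^2}.\tag{3}$$

In particular, $E_t\le n\alpha$ forces $N=\Omega(\min\{2^n,\alpha^{-1}\}\,\varepsilon^{-2}\log\delta^{-1})$. Theorem 3 below attains this value without concatenation, for every $\alpha\in[0,1]$. For the pointwise task, the question about concatenation in Ref. [6] therefore has a negative answer.

For comparison, the bounds of Ref. [8] can be combined with our Eq. (S13). For pure probes this gives $\Omega(\alpha^{-1}\varepsilon^{-2})$ in the setting of Theorem 1, without the factor $n+\log\delta^{-1}$. It gives $\Omega(\alpha^{-1/2}\varepsilon^{-1})$ in the input-restricted coherent model of that paper.

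*Proof Sketch.* (The full proof is in SM Sec. S3.) We write the depolarizing channel and its perturbation as mixtures with a common component. Convexity then bounds the relative entropy gained in one query in terms of the state in the depolarizing run alone. That state does not depend on the hidden position, so we can average over positions. The average gain is $O(\varepsilon^2(2^{-n}+E_t/n))$.

### C. Learning with limited entanglement and few ancilla qubits

Let $M=\sum_{u=1}^w\binom nu3^u$ be the number of eigenvalues to be learned. For real $j\in[0,n]$, define

$$Z_j(x)=(1+3x)^j(1+x)^{n-j},\qquad \beta_j=\frac1M\min_{0<x\le1}\frac{Z_j(x)}{x^w},\qquad \Gamma=\beta_0+\frac Sk\,\beta_k,\tag{4}$$

with $S/k=0$ when $k=0$. Also let $g_k=\binom nw^{-1}\sum_m\binom km\binom{n-k}{w-m}3^m$.

*Theorem 3:* The least number of samples with which a $(k,S)$-protocol solves the $(\varepsilon,\delta,w)$ task pointwise satisfies

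$$\Omega\!\left(\Gamma^{-1}\varepsilon^{-2}\log\delta^{-1}\right)\le N\le O\!\left(\sqrt w\,\Gamma^{-1}\varepsilon^{-2}\log\delta^{-1}\right).\tag{5}$$

Moreover,

$$N=\begin{cases}\Theta\!\left(\dfrac{3^w}{1+g_kS/k}\times\varepsilon^{-2}\log\delta^{-1}\right)&w\le n/5,\\[3mm]\Theta\!\left(\dfrac{2^n}{1+2^kS/k}\times\varepsilon^{-2}\log\delta^{-1}\right)&w\ge3n/4.\end{cases}\tag{6}$$

The upper bounds use pure probes and no adaptivity. They hold for the simultaneous task with $\log\delta^{-1}$ replaced by $\log(M/\delta)$.

Since $\log M=O(n)$, Theorem 3 fixes the exponential growth rate of both tasks for all $(k,S,w)$. For example, at $w=n/4$ and $k=S=n/2$ the lower bound of Ref. [6] is vacuous, while the true rate is $2^{0.158\ldots n}$. At constant $\varepsilon$ and $\delta$, polynomially many samples suffice if and only if

$$\min\{\,w,\ \ w(1-k/n)+\ln(k/S)\,\}=O(\log n).\tag{7}$$

Reducing the entanglement by some factor thus costs at most a proportional factor in samples. Each missing ancilla qubit, by contrast, adds $\Theta(w/n)$ to the exponent of $1/\beta_k$.

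*Proof Sketch.* (The full proof is in SM Sec. S4.) Each measurement outcome defines a matrix of rank at most $2^k$, and the average entropy of these matrices is at most $S$. The inequality of Ref. [9] controls the rank. We split the singular values at two scales to control rank and entropy together. For $w\le n/5$, an estimate at complex values of $x$ gains the last factor $\sqrt w$.

For the upper bound with $w\le n/2+k/4$, we use the Bell pairs and product bases of Refs. [6, 9]. Equation (14) of Ref. [6] overestimates their cost, because it evaluates the overlap with the Bell pairs at its mean. For larger $w$, we add a random stabilizer state on a suitably sized set of qubits.

## III. Discussion

Entanglement in Pauli channel learning behaves as a fixed budget. At constant confidence and $\alpha\ge2^{-n/2}$, the pointwise task costs $\Theta(n\varepsilon^{-2})$ ebits in total and the simultaneous task costs $\Theta(n^2\varepsilon^{-2})$. Ancilla qubits cannot be traded for samples in this way. When $w$ is proportional to $n$, efficient learning requires all but $O(\log n)$ of them.

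Three gaps remain. For $n/5<w<3n/4$, our pointwise bounds differ by $O(\sqrt w)$. Outside the setting of Theorem 1, we have not shown that the simultaneous task needs the factor $\log M$. Finally, Theorem 2 does not decide whether coherent protocols can avoid the factor $n$ in Eq. (2).

---

# Supplemental Material

## S1. Preliminaries

### A. Pauli coefficients and truncation

Let $d=2^n$, and let $\|\cdot\|_p$ be the unnormalized Schatten norm. For $d\times d$ matrices, put $\hat A(a)=\operatorname{Tr}(P_aA)/\sqrt d$ and

$$T_b(A,B)=\operatorname{Tr}(P_bAP_bB^\dagger)=\sum_a(-1)^{\langle a,b\rangle}\hat A(a)\overline{\hat B(a)}.\tag{S1}$$

Then $|T_b(A,B)|\le\|A\|_2\|B\|_2$, and $T_b(A):=T_b(A,A)$ is real. Since $|\hat A(a)|^2\le\operatorname{rank}(A)\|A\|_2^2/d$, Parseval's identity gives

$$\sum_bT_b(A)^2=d^2\sum_a|\hat A(a)|^4\le d\operatorname{rank}(A)\,\|A\|_2^4.\tag{S2}$$

We also use the identity

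$$T_b(B)-T_b(A)=T_b(B-A,B)+T_b(A,B-A).\tag{S3}$$

Suppose $\|C\|_2=1$. Let $s_1\ge s_2\ge\cdots$ be the squared singular values of $C$, and let $H(C)$ be their entropy in bits. For real $j>0$, let $C^{[j]}$ keep the first $\lfloor2^j\rfloor$ terms of the singular value decomposition. Because $s_i\le1/i$,

$$H(C)\ge\sum_is_i\log_2i,\qquad\text{and hence}\qquad\|C-C^{[j]}\|_2^2\le H(C)/j.\tag{S4}$$

### B. Stabilizer experiments and flagged probes

A *$j$-experiment* [2, 3] prepares Bell pairs on $j$ system qubits and a stabilizer state on the others. After the channel, it measures in the Bell basis and in the stabilizer eigenbasis. It *covers* $b$ if the restriction of $b$ to the other $n-j$ qubits lies in the stabilizer group, up to sign. In that case the outcome reveals $(-1)^{\langle a,b\rangle}$, where $P_a$ is the error that occurred. This sign has mean $\lambda(b)$.

*Lemma S1:* Suppose a random experiment covers every $b$ with $1\le|b|\le w$ with probability at least $\pi$. Then $\lceil3\pi^{-1}\varepsilon^{-2}\ln(2/\delta)\rceil$ repetitions solve the pointwise task. Replacing $\delta$ by $\delta/M$ solves the simultaneous task.

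*Proof.* Let $\pi(b)$ be the known covering probability. In each round, record $(-1)^{\langle a,b\rangle}/\pi(b)$ if $b$ is covered and $0$ otherwise. This variable has mean $\lambda(b)$. Its absolute value and its second moment are at most $1/\pi$. By Bernstein's inequality, the average of $N$ rounds errs by more than $\varepsilon$ with probability at most $2\exp(-N\pi\varepsilon^2/3)$. The last claim is a union bound. ∎

*Lemma S2:* Let $k\ge1$, $S/k\ge2^{-k}$, and $\zeta=S/(8k)$. One round of a $(k,S)$-protocol with a pure probe can perform a given $(k-1)$-experiment with probability $\zeta$ and a given $0$-experiment otherwise.

*Proof.* Let $\psi_1$ and $\psi_0$ be the respective probes on the system and $k-1$ ancillas. Use the last ancilla as a flag and prepare

$$\sqrt{1-\zeta}\,|0\rangle|\psi_0\rangle+\sqrt\zeta\,|1\rangle|\psi_1\rangle.$$

After the channel, measure the flag and then perform the corresponding measurement.

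The system marginal is a mixture of a pure state and a state of entropy $k-1$. Its entropy is therefore at most $h(\zeta)+\zeta(k-1)$, where $h$ is the binary entropy. Since $\zeta\ge2^{-k-3}$, we have $h(\zeta)\le\zeta\log_2(e/\zeta)\le\zeta(k+5)$. The entanglement is thus at most $\zeta(2k+4)\le S$. ∎

### C. Hypothesis testing

We use the channels of Refs. [3, 4]. For $b\ne0$ and $|\theta|\le1$, let $\Lambda_{b,\theta}$ have error rates $d^{-2}(1+\theta(-1)^{\langle a,b\rangle})$. Its only nontrivial eigenvalue is $\lambda(b)=\theta$. Let $\Lambda_0$ be the completely depolarizing channel.

Put $\eta=3\varepsilon\le1/2$. Write $\mathbb P_0$ and $\mathbb P_b$ for the laws of the data under $\Lambda_0$ and $\Lambda_{b,\eta}$. The symbol $\operatorname{avg}_b$ denotes the uniform average over $1\le|b|\le w$. Relative entropies $D$ use natural logarithms.

For a pointwise learner, the event $\hat\lambda(b)\le\varepsilon$ has probability at least $1-\delta$ under $\mathbb P_0$ and at most $\delta$ under $\mathbb P_b$. Data processing gives

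$$D(\mathbb P_0\|\mathbb P_b)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac16\ln\delta^{-1}.\tag{S5}$$

Now fix a round of a $(k,S)$-protocol and condition on the past, including the seed. Decompose the probe into pure states $\Phi_i$ with probabilities $q_i$ and average entanglement at most $S$. Refine the POVM into rank-one elements $|Q_m\rangle\langle Q_m|$. We include $(i,m)$ in the data, although the protocol ignores the extra information.

View $\Phi_i$ and $Q_m$ as $d\times2^k$ matrices. Completeness of the POVM gives $\sum_mQ_m^\dagger Q_m=dI$. Put $A_{im}=\sqrt{q_i/d}\,\Phi_iQ_m^\dagger$. The probability of $(i,m)$ is

$$q_i\sum_ap(a)\,|\operatorname{Tr}(Q_m^\dagger P_a\Phi_i)|^2=d^2\sum_ap(a)\,|\hat A_{im}(a)|^2.$$

Under $\Lambda_{b,\theta}$ this equals $\|A_{im}\|_2^2+\theta T_b(A_{im})$.

Let $C_t=A_{im}/\|A_{im}\|_2$ for the outcome of round $t$. It has rank at most $2^k$. The likelihood ratio of the first $t$ rounds is $L_t(b)=\prod_{l\le t}(1+\eta T_b(C_l))$, and

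$$\mathbb E_0[T_b(C_t)\mid\text{past}]=0,\qquad\mathbb E_0[H(C_t)\mid\text{past}]\le S.\tag{S6}$$

The first relation holds because both laws are normalized. The second follows from concavity of entropy and $\sum_mA_{im}A_{im}^\dagger=q_i\Phi_i\Phi_i^\dagger$.

Finally, $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. Equations (S5) and (S6) therefore imply

$$\ln\delta^{-1}\le54\,\varepsilon^2\sum_{t=1}^N\mathbb E_0\operatorname{avg}_bT_b(C_t)^2.\tag{S7}$$

## S2. Proof of Theorem 1

### A. Upper bound

Place Bell pairs on $n-1$ qubits and choose a uniformly random Pauli basis on the last qubit. This covers every $b$ with probability at least $1/3$. Lemma S2 turns it into a round with entanglement at most $n\alpha$ and covering probability at least $\alpha/24$. Lemma S1, with $M<4^n$, gives the upper bound in Eq. (2).

### B. Lower bound

By convexity of the entanglement of formation, a $(k,S)$-protocol is a coherent protocol with $E_t\le S$. Theorem 2, proved independently in Sec. S3, gives $N=\Omega(\alpha^{-1}\varepsilon^{-2}\log\delta^{-1})$. It remains to show $N=\Omega(n\alpha^{-1}\varepsilon^{-2})$, for which we may assume $n\ge16$.

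We stop the likelihood ratio, as in sequential testing. Let $K=2^{n/4}$ and $M=4^n-1$. Let $\mathcal A_b$ be the event that $L_t(b)>K$ for some $t\le N$. Let $\tau_b$ be the first such time, or $N$ if there is none.

*Information required.* Let $\hat b$ maximize $\hat\lambda$ over nonzero strings. The simultaneous guarantee gives $\mathbb P_b(\hat b=b)\ge2/3$. Outside $\mathcal A_b$ we have $L_N(b)\le K$, so

$$\mathbb P_b(\hat b=b)\le\mathbb P_b(\mathcal A_b)+K\,\mathbb P_0(\hat b=b).$$

Averaging gives $\operatorname{avg}_b\mathbb P_b(\mathcal A_b)\ge2/3-K/M\ge1/2$. Also $\mathbb P_0(\mathcal A_b)\le1/K$, because $L_{\tau_b}(b)>K$ on $\mathcal A_b$.

Let $D_b$ be the relative entropy of $\mathbb P_b$ with respect to $\mathbb P_0$ for the data up to time $\tau_b$. Those data determine $\mathcal A_b$, so $D_b\ge\mathbb P_b(\mathcal A_b)\ln K-\ln2$. Hence

$$\operatorname{avg}_bD_b\ge(n/8-1)\ln2\ge(n/16)\ln2.\tag{S8}$$

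*Information gained.* Define $\nu_t(b)=\mathbf 1[t\le\tau_b]\,L_{t-1}(b)/M$. These weights are determined before round $t$. They satisfy $\nu_t(b)\le K/M$ and $\mathbb E_0\sum_{b\neq0}\nu_t(b)\le1$. The chain rule, the inequality $(1+y)\ln(1+y)\le y+y^2$, and Eq. (S6) give

$$\operatorname{avg}_bD_b\le\eta^2\sum_{t=1}^N\mathbb E_0\sum_{b\ne0}\nu_t(b)\,T_b(C_t)^2.\tag{S9}$$

Put $C'=C_t^{[n/4]}$. By Eqs. (S3) and (S4), $|T_b(C_t)-T_b(C')|\le4\sqrt{H(C_t)/n}$. Thus

$$T_b(C_t)^2\le2T_b(C')^2+32H(C_t)/n.$$

By Eq. (S2), $\sum_bT_b(C')^2\le2^{5n/4}$. Using Eq. (S6), the expectation for each round in Eq. (S9) is at most

$$\frac{2K\,2^{5n/4}}M+32\alpha\le3\cdot2^{-n/2}+32\alpha\le35\alpha.$$

Comparison with Eq. (S8) gives $35\alpha\eta^2N\ge(n/16)\ln2$. This proves Theorem 1. ∎

### C. The Bell measurement

For the Bell measurement, each $Q_m$ is proportional to a unitary. With a pure probe, every outcome therefore has $H(C_t)\le n\alpha$.

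Split $C_t$ at $C_t^{[n/2]}$ and apply the $\ell_4$ triangle inequality to its Pauli coefficients. Equations (S2) and (S4) give

$$\operatorname{avg}_bT_b(C_t)^2\le\sum_a|\hat C_t(a)|^4\le\left(2^{-n/8}+\sqrt{2\alpha}\right)^4.$$

The first inequality uses that the omitted term $b=0$ is the largest. For $\alpha\ge2^{-n/4}$ the right side is $O(\alpha^2)$, and Eq. (S7) yields $N=\Omega(\alpha^{-2}\varepsilon^{-2}\log\delta^{-1})$.

## S3. Proof of Theorem 2

### A. Gain from one query

Let $\rho$ and $\rho'$ be states of $R$ and the system. Channels act on the system only. Put $\theta=\eta/(1-\eta)\le1$. Then

$$\Lambda_0=(1-\eta)\Lambda_{b,-\theta}+\eta\Lambda_{b,1},\qquad\Lambda_{b,\eta}=(1-\eta)\Lambda_0+\eta\Lambda_{b,1}.$$

Joint convexity and data processing give

$$D(\Lambda_0\rho\,\|\,\Lambda_{b,\eta}\rho')\le(1-\eta)D(\Lambda_{b,-\theta}\rho\,\|\,\Lambda_0\rho')+\eta D(\rho\|\rho').$$

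We have $\Lambda_0\rho'=\rho'_R\otimes I/d$, and $\Lambda_{b,-\theta}\rho$ has marginal $\rho_R$. Expanding the logarithm therefore shows that

$$D(\Lambda_{b,-\theta}\rho\,\|\,\Lambda_0\rho')=\Delta_b(\rho)+D(\rho_R\|\rho'_R),\qquad\Delta_b(\rho):=D(\Lambda_{b,-\theta}\rho\,\|\,\Lambda_0\rho).$$

Since $D(\rho_R\|\rho'_R)\le D(\rho\|\rho')$, we conclude that

$$D(\Lambda_0\rho\,\|\,\Lambda_{b,\eta}\rho')\le D(\rho\|\rho')+(1-\eta)\Delta_b(\rho).\tag{S10}$$

The two runs start in the same state, and operations between queries cannot increase their relative entropy. Let $\rho_t$ be the state before query $t$ under $\Lambda_0$. Iterating Eq. (S10) and using Eq. (S5) gives

$$\frac16\ln\delta^{-1}\le(1-\eta)\sum_{t=1}^N\operatorname{avg}_b\Delta_b(\rho_t).\tag{S11}$$

### B. Bound in terms of entanglement

Consider a pure state $\psi=\sum_i\sqrt{s_i}\,|i\rangle_R|u_i\rangle$ with system marginal $\sigma$ and entanglement $H$. Then $\omega:=\Lambda_{b,-\theta}\psi=\tau-\theta X\otimes P_b/d$, where

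$$\tau=\psi_R\otimes I/d,\qquad X_{il}=\sqrt{s_is_l}\,\langle u_l|P_b|u_i\rangle.$$

Relative entropy is at most the sandwiched Rényi divergence of order two [10]. With inverses taken on the support, this gives

$$\Delta_b(\psi)\le\ln\operatorname{Tr}\big[(\tau^{-1/4}\omega\tau^{-1/4})^2\big]=\ln\big(1+\theta^2T_b(\sqrt\sigma)\big).$$

Now $\sum_bT_b(\sqrt\sigma)=d(\operatorname{Tr}\sqrt\sigma)^2$, and the term $b=0$ is the largest. Hence

$$\operatorname{avg}_b\Delta_b(\psi)\le\theta^2(\operatorname{Tr}\sqrt\sigma)^2/d.\tag{S12}$$

Order the $s_i$ decreasingly and split the indices into $i=1$, $2\le i\le2^{n/2}$, and $i>2^{n/2}$. By Eq. (S4), the last two groups have weights at most $H$ and $2H/n$. Cauchy–Schwarz and $2^{-n/2}\le2/n$ give

$$\frac{(\operatorname{Tr}\sqrt\sigma)^2}d\le\frac1d\left(1+\sqrt{2^{n/2}H}+\sqrt{2dH/n}\right)^2\le12\left(2^{-n}+\frac Hn\right).\tag{S13}$$

The function $\Delta_b$ is convex. Applying Eqs. (S12) and (S13) to an optimal pure-state decomposition of $\rho_t$ yields

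$$\operatorname{avg}_b\Delta_b(\rho_t)\le12\theta^2(2^{-n}+E_t/n).$$

Since $(1-\eta)\theta^2\le18\varepsilon^2$, Eq. (S11) implies Eq. (3). ∎

## S4. Proof of Theorem 3

### A. Growth of $\beta_j$

The derivative of $\ln(Z_j(x)/x^w)$ with respect to $\ln x$ is $m_j(x)-w$, where

$$m_j(x)=j\frac{3x}{1+3x}+(n-j)\frac x{1+x}$$

is increasing. Thus the minimizer $x_j$ in Eq. (4) solves $m_j(x_j)=w$ if $w\le n/2+j/4$, and equals $1$ otherwise. In either case,

$$x_j\ge\frac w{3n},\qquad\frac{x_j}{1+x_j}\le\frac wn.\tag{S14}$$

Put $\ell=n/w$ and $r(x)=(1+3x)/(1+x)$. For $i\le j$, using each minimizer as a candidate in the other problem gives $r(x_j)^{j-i}\le\beta_j/\beta_i\le r(x_i)^{j-i}$. We have $1+x\le r(x)\le2$ and $\ln r(x)\le2x/(1+x)$. Together with Eq. (S14), this yields

$$e^{(j-i)/(4\ell)}\le\frac{\beta_j}{\beta_i}\le\min\{e^{2(j-i)/\ell},\,2^{j-i}\}.\tag{S15}$$

### B. Bound in terms of rank

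For $0<x\le1$, write $F_x(A)=\sum_bx^{|b|}T_b(A)^2$. In our normalization, Theorem 2 of Tao and Shen [9] states that every matrix $A$ satisfies

$$F_x(A)\le(1+x)^n\|A\|_p^4,\qquad 4/p=2+\log_2r(x).\tag{S16}$$

A proof is included in Sec. S5. By Hölder's inequality, it follows that

$$F_x(A)\le Z_j(x)\|A\|_2^4\qquad\text{if }\operatorname{rank}A\le2^j.\tag{S17}$$

This is the bound conjectured in Sec. S3 E of Ref. [6].

Set $\kappa=20/\sqrt w$ if $w\le n/5$, and $\kappa=1$ otherwise.

*Lemma S3:* If $A$ and $B$ have rank at most $2^j$, where $0\le j\le n$, then

$$\operatorname{avg}_b|T_b(A,B)|^2\le\kappa\beta_j\|A\|_2^2\|B\|_2^2.$$

*Proof.* Normalize $\|A\|_2=\|B\|_2=1$. Put $W_u=\sum_{|b|=u}|T_b(A,B)|^2$ and $f(z)=\sum_uW_uz^u$. With $y_a=\hat A(a)\overline{\hat B(a)}$, Eq. (S1) gives

$$f(z)=\sum_{a,a'}K_z(a+a')\,y_a\overline{y_{a'}},\qquad K_z(c)=(1+3z)^{n-|c|}(1-z)^{|c|}.$$

For $0<x\le1$ the kernel $K_x$ is nonnegative, so Cauchy–Schwarz gives

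$$f(x)\le\sum_{a,a'}K_x(a+a')|y_a||y_{a'}|\le\sqrt{F_x(A)F_x(B)}.\tag{S18}$$

By Eq. (S17), $\sum_{u\le w}W_u\le x_j^{-w}f(x_j)\le M\beta_j$. This settles the case $w>n/5$.

Now let $w\le n/5$ and $x=x_j$. Equation (S14) gives $x\le1/4$. Take $z=xe^{i\phi}$ with $|\phi|\le1$, and put $\mu=|1+3z|$ and $\nu=|1-z|$, so that $\mu>\nu$. Then

$$|K_z|=\Big(\frac{\mu+3\nu}4\Big)^nK_{x'},\qquad x'=\frac{\mu-\nu}{\mu+3\nu}\in(0,1].$$

Applying Eqs. (S17) and (S18) at $x'$ gives

$$|f(z)|\le\mu^j\Big(\frac{\mu+\nu}2\Big)^{n-j}.$$

Let $\gamma=1-\cos\phi\ge\phi^2/3$. We have $\mu^2=(1+3x)^2-6x\gamma$ and $\nu^2=(1-x)^2+2x\gamma$. Concavity of the square root and $x\le1/4$ imply

$$\mu\le1+3x-\tfrac{12}7x\gamma,\qquad\nu\le1-x+\tfrac43x\gamma.$$

Thus both $\mu/(1+3x)$ and $(\mu+\nu)/(2+2x)$ are at most $1-x\gamma/7$. Since $nx\ge w/3$,

$$|f(xe^{i\phi})|\le Z_j(x)\,e^{-w\phi^2/63}.$$

We extract coefficients by Esseen's smoothing argument [11]. The Fourier transform of $\max\{1-|\phi|,0\}$ is nonnegative and equals $1$ at zero. All $W_u$ are nonnegative, so

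$$W_ux^u\le\int_{-1}^1(1-|\phi|)\,e^{-iu\phi}f(xe^{i\phi})\,d\phi\le\frac{15}{\sqrt w}Z_j(x).$$

Finally, $\sum_{u\le w}x^{-u}\le\frac43x^{-w}$, which gives $\sum_{u\le w}W_u\le20M\beta_j/\sqrt w$. ∎

### C. Bound in terms of rank and entropy

*Lemma S4:* If $\|C\|_2=1$ and $\operatorname{rank}C\le2^k$, then

$$\operatorname{avg}_bT_b(C)^2\le60\kappa\left(\beta_0+\frac{H(C)}k\beta_k\right),$$

where the second term is absent for $k=0$.

*Proof.* If $k\le2\ell$, then $\beta_k\le e^4\beta_0\le60\beta_0$ by Eq. (S15), and Lemma S3 suffices.

Suppose $k>2\ell$, and write $H=H(C)$. For $0<i<j\le k$, Eqs. (S3) and (S4) and Lemma S3 give

$$\operatorname{avg}_b\big[T_b(C^{[j]})-T_b(C^{[i]})\big]^2\le4\kappa\beta_jH/i.$$

Telescope through $C^{[\ell]}$, $C^{[k/2]}$, and $C^{[k]}=C$ to obtain

$$\operatorname{avg}_bT_b(C)^2\le3\kappa\left(\beta_\ell+\frac{4H\beta_{k/2}}\ell+\frac{8H\beta_k}k\right).$$

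By Eq. (S15), $\beta_\ell\le e^2\beta_0$ and

$$\frac{\beta_{k/2}}\ell\le\frac k\ell\,e^{-k/(8\ell)}\,\frac{\beta_k}k\le\frac{3\beta_k}k.$$

Substitution proves the lemma. ∎

The bound is affine in $H(C)$. Equations (S6) and (S7) therefore give

$$N\ge\frac{\ln\delta^{-1}}{3240\,\kappa\,\Gamma\,\varepsilon^2}.\tag{S19}$$

### D. Matching experiments

Set $c_w=1/8$ if $w\ge3n/4$, and $c_w=3/(40\sqrt w)$ otherwise.

*Lemma S5:* For every integer $0\le j\le n$, some random $j$-experiment covers each $b$ with $|b|\le w$ with probability at least $c_w\beta_j$.

*Proof.* Fix an integer $i$ with $j\le i\le n$. Partition the qubits uniformly at random into sets of sizes $j$, $i-j$, and $n-i$. Use Bell pairs on the first set, a uniformly random maximal stabilizer group on the second, and independent uniformly random Pauli bases on the third set $\mathcal T$.

The random group contains any fixed string with probability at least $1/(2^{i-j}+1)$. Hence $b$ is covered with probability at least $2^{j-i-1}\,\mathbb E\,3^{-|\operatorname{supp}(b)\cap\mathcal T|}$. This expression is smallest when $|b|=w$, where it equals

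$$2^{j-i-1}\frac{[z^w]Z_i(z)}{\binom nw3^w}\ \ge\ \frac{2^{j-i-1}}M\,[z^w]Z_i(z).\tag{S20}$$

Here $[z^w]$ extracts the coefficient of $z^w$.

Suppose $m_i(x)=w$. Then $Z_i(xz)/Z_i(x)$ is the generating function of a sum of independent Bernoulli variables with mean $w$ and variance at most $w$. An integer mean of such a sum is also a mode [12]. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5\sqrt w$ integers. Therefore

$$[z^w]Z_i(z)\ge\frac3{20\sqrt w}\,\frac{Z_i(x)}{x^w}.\tag{S21}$$

There are three cases.

1. If $w\ge3n/4$, take $i=n$. The covering probability is at least $2^{j-n-1}$. A median of the binomial distribution with parameters $(n,3/4)$ is at most $w$, so $M\ge4^n/2-1\ge4^n/4$. Thus $\beta_j=2^{n+j}/M\le2^{j-n+2}$, which suffices.
2. If $w<3n/4$ and $w\le n/2+j/4$, take $i=j$ and $x=x_j$. Equations (S20) and (S21) give $c_w\beta_j$.
3. If $n/2+j/4<w<3n/4$, take $i=4w-2n$ and $x=1$. Then $j<i<n$, $m_i(1)=w$, and $2^{j-i}Z_i(1)=2^{n+j}=M\beta_j$. The same equations give $c_w\beta_j$. ∎

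If $S/k<2^{-k}$, then $\Gamma\le2\beta_0$ by Eq. (S15), and we use $0$-experiments alone. Otherwise we combine Lemmas S2 and S5 and use $\beta_{k-1}\ge\beta_k/2$. In both cases, every target string is covered with probability at least $c_w\Gamma/16$. Lemma S1 gives

$$N=O\!\left(c_w^{-1}\Gamma^{-1}\varepsilon^{-2}\log\delta^{-1}\right),\tag{S22}$$

together with the simultaneous version. Equations (S19) and (S22) prove Eq. (5). They agree up to a constant when $w\le n/5$ or $w\ge3n/4$.

### E. Closed forms

For $w\ge3n/4$, we have $\beta_j=\Theta(2^{j-n})$, which gives the second line of Eq. (6).

For $w\le n/5$, we have $M=\Theta(\binom nw3^w)$, and $[z^w]Z_j(z)=\binom nwg_j$ for integer $j$. This coefficient is $\Omega(M\beta_j/\sqrt w)$ by Eq. (S21). It is also $O(M\beta_j/\sqrt w)$, by Lemma S3 applied to

$$A=B=2^{-j/2}I^{\otimes j}\otimes|0\rangle\langle0|^{\otimes(n-j)},$$

for which $f=Z_j$. Hence $\beta_j=\Theta(\sqrt w\,3^{-w}g_j)$. Since $g_0=1$, the first line of Eq. (6) follows. This completes the proof of Theorem 3. ∎

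For Eq. (7), note that $\beta_n\ge1$ because $Z_n(x)\ge Mx^w$, and $\beta_n\le1/c_w$ by Lemma S5. Equation (S15) then places $\ln(1/\beta_j)$ between $\frac14w(1-j/n)-O(\log n)$ and $2w(1-j/n)$. Taking $j=0$ and $j=k$ gives the criterion.

## S5. Proof of the Tao–Shen inequality

Equation (S16) is due to Ref. [9]. For completeness we prove it by the same route, which combines a scalar inequality with King's norm compression. Put $q=4/p\in(2,3]$.

*Reduction to positive matrices.* Expanding $A$ in its singular value decomposition and applying Cauchy–Schwarz gives $T_b(A)^2\le T_b(|A|)\,T_b(|A^\dagger|)$. Hence $F_x(A)^2\le F_x(|A|)F_x(|A^\dagger|)$. For each $n$ it thus suffices to treat $A\ge0$.

*One qubit.* Let $m=m_0I+m_1X+m_3Z$ be real symmetric with eigenvalues $s,t$. Then $T_I=s^2+t^2$, $T_Y=2st$, and

$$T_X^2+T_Z^2=8m_0^4+8(m_1^2-m_3^2)^2\le T_I^2+T_Y^2.$$

With $u=|s|^p$ and $v=|t|^p$, it follows that

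$$F_x(m)\le(1+x)\big[u^q+v^q+(2^q-2)(uv)^{q/2}\big]\le(1+x)(u+v)^q=(1+x)\|m\|_p^4.\tag{S23}$$

To check the second inequality, use homogeneity and symmetry to take $u=e^y$ and $v=e^{-y}$ with $y\ge0$. Equality holds at $y=0$. With $\xi=u/(u+v)\ge1/2$, the derivative of $(u+v)^q-u^q-v^q$ is

$$q(u+v)^q\,\xi(1-\xi)\left[\frac{1-\xi^{q-1}}{1-\xi}-\frac{1-(1-\xi)^{q-1}}\xi\right].$$

This is nonnegative by convexity of $\xi\mapsto\xi^{q-1}$.

*Induction.* The case $n=0$ is trivial. Write $A\ge0$ in blocks $A_{il}$ with respect to the first qubit, and let $m$ be the $2\times2$ matrix with entries $\|A_{il}\|_p$. King's inequality [13, Theorem 1(a)] states that $\|m\|_p\le\|A\|_p$ for $A\ge0$ and $1\le p\le2$.

Regard $T(\cdot,\cdot)$ as a vector indexed by strings $b$ on the other $n-1$ qubits, with inner product weighted by $x^{|b|}$. Define

$$\begin{aligned}U&=T(A_{00},A_{00})+T(A_{11},A_{11}),&V&=T(A_{01},A_{01})+T(A_{10},A_{10}),\\U'&=T(A_{00},A_{11})+T(A_{11},A_{00}),&V'&=T(A_{01},A_{10})+T(A_{10},A_{01}).\end{aligned}$$

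The components of $T(A)$ with first letter $I,Z,X,Y$ are $U+V$, $U-V$, $U'+V'$, and $U'-V'$, respectively. Therefore

$$F_x(A)=(1+x)(\|U\|^2+\|V\|^2)+2(1-x)\operatorname{Re}\langle U,V\rangle+2x(\|U'\|^2+\|V'\|^2).$$

The induction hypothesis and Eq. (S18), which does not use the rank assumption, give $\|T(B,B')\|\le(1+x)^{(n-1)/2}\|B\|_p\|B'\|_p$ for any blocks $B,B'$. All coefficients in the last display are nonnegative, and the same display holds for the scalar matrix $m$. The triangle and Cauchy–Schwarz inequalities thus give $F_x(A)\le(1+x)^{n-1}F_x(m)$. Equation (S23) and King's inequality complete the induction. ∎
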